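# A Phased Algorithm with Nearly Minimax Long-Run Regret for Linear MDPs with Finitely Many Actions and Oblivious Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a phased algorithm for linear Markov decision processes (MDPs), the multi-step version of the linear contextual bandit problem. With $d$ features, $H$ steps and $T$ episodes, the best previous worst-case regret bounds we know of have leading term $\tilde O(d\sqrt{H^3T})$, even for two actions. Suppose that there are $K$ actions and that an oblivious adversary chooses the initial states. Let $\kappa=\min\{d,\log K\}$ and $\iota=\log(4dHT/\delta)$. Our algorithm runs in time polynomial in $d,H,K,T$ and, with probability at least $1-\delta$, has regret
$$O\big(\sqrt{dH^3T\,\iota(\kappa+\iota)}+d^7H^9\iota^4\big).$$
For $d\ge24$, $H,K\ge2$ and $T\ge d^6H^2$, we prove the lower bound $\Omega(\sqrt{dH^3T\kappa\min\{\kappa,\log T\}})$. If also $T\ge(dH)^{16}$, the two bounds determine the minimax regret up to a factor $O(\log T)$, and up to a universal constant when $\kappa\ge\log T$.

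## 1 Introduction

We consider a learner who makes $H$ consecutive decisions in each of $T$ episodes. Each decision produces a reward and a new state. The mean reward and the law of the new state are linear in a known $d$-dimensional feature of the state and action. This is the linear MDP of Jin et al. (2020). For $H=1$ it is the linear contextual bandit problem, with the initial state as the context.

For bandits, the dependence on $d$ is governed by the number of arms. A confidence bound that allows adaptively chosen arms gives regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). Phased algorithms keep the arms of a phase independent of its rewards. With few arms and oblivious contexts, this reduces the regret to $\tilde O(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011).

Our starting point is *Adaptively Phased Algorithm for Linear Contextual Bandits* (Anonymous), whose AP-UCB algorithm uses both kinds of confidence bound. It collects independent data when it can and falls back on adaptive data otherwise. Its dependence on the dimension lies between $\sqrt d$ and $d$, according to how often it falls back.

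In an MDP, adaptive data appear to be needed all the time. To explore a state, the learner must plan how to reach it. Planning uses the observed transitions, and these carry the very noise that should be independent of the design. There are two further difficulties. The state space may be infinite, which rules out a union bound over the actions of all states. Also, the steps of an episode are dependent, and keeping only one step per episode would cost a factor $\sqrt H$.

In this paper we show that, for oblivious initial states, the adaptive data need not affect the leading term of the regret. Each of our phases holds an adaptive sample and an independent sample. The adaptive sample steers exploration. Its wide confidence bound is applied only to functions whose variance is tiny relative to the regression weights. The independent sample estimates the values with the tight bound. For large $T$, the resulting dependence on $d$, $H$, $K$ and $T$ is optimal up to $O(\log T)$.

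### 1.1 Related works

The closest upper bounds are those of He et al. (2023) and Agarwal et al. (2023). Both have leading term $\tilde O(d\sqrt{H^3T})$, and both allow adaptive initial states. The bound of He et al. has an additive term $\tilde O(d^7H^8)$. Zhao et al. (2026) give a variance-dependent refinement. The matching lower bound of Zhou et al. (2021) uses exponentially many actions. For a tabular MDP with $S$ states we have $d=SK$, so these upper bounds exceed the tabular rate $\tilde O(\sqrt{SKH^3T})$ (see Azar et al., 2017) by $\sqrt{SK}$.

For bandits with oblivious contexts and $K\le2^{d/2}$, Li et al. (2019) identified the rate $\sqrt{dT\log T\log K}$ for large $T$, up to iterated logarithms. Obliviousness matters: with adaptive contexts and Gaussian noise, Jin (2026) proves a lower bound $\Omega(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$. In linear MDPs, He et al. (2021) use layered samples for uniform-PAC guarantees, and Wagenmaker & Jamieson (2022) use online experiment design for policy identification. Vakili (2024) notes that it is unclear whether the sample partitioning used for optimal kernel bandit bounds applies to general MDPs.

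We borrow several tools:

- Phase 0 is reward-free exploration in the style of Wang et al. (2020), with the covering argument of Jin et al. (2020).
- Our regression weights follow Zhou et al. (2021), Zhou & Gu (2022) and He et al. (2023).
- The splitting $V=V^*+(V-V^*)$ is used by Azar et al. (2017) and He et al. (2023).
- The induction in Lemma 3.4 is modeled on Agarwal et al. (2014).
- Our lower bound combines the MDP of Zhou et al. (2021) with the multiscale contexts of Li et al. (2019).

### 1.2 Contributions

- For linear MDPs with $K$ actions and oblivious initial states, we give a polynomial-time algorithm with regret $\tilde O(\sqrt{dH^3T\min\{d,\log K\}}+d^7H^9)$. When $K$ is at most polynomial in $T$, the leading term improves on earlier bounds by $\sqrt d$, up to logarithms.
- For $d\ge24$, $H,K\ge2$ and $T\ge(dH)^{16}$, we prove that this regret is optimal within $O(\log T)$. It is optimal within a constant if also $\min\{d,\log K\}\ge\log T$.
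- Up to logarithms, the leading term recovers the rates for finite-armed linear bandits, tabular MDPs, and linear MDPs with exponentially many actions.

## 2 Problem formulation

The state space is a standard Borel space, and there are $K\ge2$ actions. We write $z=(s,a)$ for a state-action pair and $\phi(z)\in\mathbb R^d$ for its known feature. At step $h\le H$ of episode $t$, the learner sees $s_{t,h}$, chooses $a_{t,h}$, and observes a reward $y_{t,h}$ and the next state $s_{t,h+1}$. Given the past, the law of $(y_{t,h},s_{t,h+1})$ depends only on $h$ and $z_{t,h}$. Let $r_h(z)$ be the mean reward and $P_h(\cdot|z)$ the law of the next state.

**A1. Linear model.** *For unknown vectors $\theta_h$ and unknown vectors of signed measures $\mu_h$, we have $r_h(z)=\phi(z)^\top\theta_h$ and $P_h(\cdot|z)=\phi(z)^\top\mu_h(\cdot)$.*

**A2. Bounded norms.** *We have $\|\phi(z)\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded measurable $f$.*

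**A3. Bounded rewards.** *All rewards lie in $[0,1]$.*

**A4. Oblivious adversary.** *The initial states $s_{1,1},s_{2,1},\dots$ are fixed before the interaction and revealed one episode at a time. They may depend on the MDP.*

Write $P_hf(z)=\int f\,dP_h(\cdot|z)$. Let $V_h^\pi$ be the value function of a policy $\pi$, and let $V_h^*,Q_h^*$ be the optimal value functions. Let $\mathbb V_h(z)$ be the variance of $V^*_{h+1}$ under $P_h(\cdot|z)$. If the learner uses $\pi_t$ in episode $t$, its regret is
$$R(T)=\sum_{t=1}^T\big(V_1^*(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big).$$
Throughout, $C$ denotes a universal constant that may change from line to line, and $\mathrm{clip}(x,I)$ is the point of the interval $I$ nearest to $x$.

## 3 Proposed method

The algorithm has a coarse phase $0$ and main phases $1,\dots,m$. As in SupLinUCB, the phases are interleaved in time. Section 3.1 defines the estimates, Section 3.2 derives the rule that assigns episodes to phases, and Section 3.3 states the algorithm.

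For $\delta\in(0,1)$, set
$$\kappa=\min\{d,\log K\},\qquad \iota=\log\frac{4dHT}{\delta},\qquad \lambda=\frac1{1024dH^4},$$
$$\beta=c_0dH\sqrt\iota,\qquad \alpha=c_1\sqrt{\kappa+\iota},\qquad M=c_2d^2H^3\iota,\qquad \Gamma=\alpha^2dH^3\iota .$$
Here $c_0,c_1,c_2\ge4$ are sufficiently large universal constants, chosen in this order. Let $\epsilon_\ell=2^{-\ell}H$, and let $m$ be the least positive integer with $\epsilon_m\le\sqrt{\Gamma/T}$. Then $\epsilon_m\ge H/(2\sqrt T)$ and $m\le C\iota$.

### 3.1 Parameter estimation

A *sample* is a set of past episodes $i$ with numbers $\sigma_{i,h}\ge1$. It defines the ridge estimates
$$B_h=\lambda I_d+\sum_i\frac{\phi(z_{i,h})\phi(z_{i,h})^\top}{\sigma_{i,h}^2},\qquad
\hat P_hf(z)=\phi(z)^\top B_h^{-1}\sum_i\frac{\phi(z_{i,h})f(s_{i,h+1})}{\sigma_{i,h}^2}.$$
Replacing $f(s_{i,h+1})$ by $y_{i,h}$ defines $\hat r_h$.

All functions below are computed at the start of episode $t$, backward in $h$, and vanish at step $H+1$. We show the index $t$ only when needed. For $F\in\{D,\underline D,U\}$, we write $F(s)=\max_aF(s,a)$.

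**The coarse phase.** Phase 0 has one sample, marked by the superscript $c$, with all $\sigma_{i,h}=1$. Put $w_h^c(z)=\|\phi(z)\|_{(B_h^c)^{-1}}$ and
$$\begin{aligned}
Q_h^c&=\mathrm{clip}\big(\hat r_h^c+\hat P_h^cV_{h+1}^c,\,[0,H-h+1]\big),\qquad V_h^c(s)=\max_aQ_h^c(s,a),\\
D_h&=\mathrm{clip}\big(\hat P_h^cD_{h+1}+2\beta w_h^c,\,[0,H]\big),\\
v_h&=\Big(\mathrm{clip}\big(\hat P_h^c[(V^c_{h+1})^2],[0,H^2]\big)-\mathrm{clip}\big(\hat P_h^cV^c_{h+1},[0,H]\big)^2\Big)_+ .
\end{aligned}$$
Thus $D_h$ measures the uncertainty of $Q_h^c$, and $v_h$ estimates $\mathbb V_h$. To obtain quantities that shrink with time, set
$$\underline D_{t,h}=\min_{i\le t}D_{i,h},\qquad
I_{t,h}=[0,H-h+1]\cap\bigcap_{i\le t}\,[Q^c_{i,h}-D_{i,h},\,Q^c_{i,h}+D_{i,h}].$$
An empty intersection is replaced by $\{0\}$. The interval $I_h(z)$ has length at most $\min\{H,2\underline D_h(z)\}$.

**Lemma 3.1.** *On an event $\mathcal E_0$ that is determined by phase 0 and has probability at least $1-\delta/5$, the following hold pointwise for all $t\le T$ and all $h$.*

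*(a) We have $\min\{H,P_hD_{h+1}+\beta w_h^c\}\le D_h\le P_hD_{h+1}+3\beta\min\{1,w_h^c\}$. Also $P_hD_{h+1}\le D_h$ and $P_h\underline D_{h+1}\le\underline D_h$.*

*(b) Suppose that $V(s)=\max_aQ(s,a)$ with $Q\in I_{h+1}$ everywhere, or that $h=H$ and $V=0$. Then $r_h+P_hV\in I_h$. In particular, $Q_h^*\in I_h$.*

*(c) We have $|v_h-\mathbb V_h|\le4HD_h$.*

**The main phases.** Each phase $\ell\ge1$ has an *adaptive* sample and an *independent* sample, marked by "ad" and "in". Widths are computed from the adaptive sample:
$$w_h^\ell(z)=\|\phi(z)\|_{(B_h^{\ell,\rm ad})^{-1}},\qquad b_h^\ell=\min\{\alpha w_h^\ell,\,2\underline D_h\}.$$
When episode $t$ enters either sample, $\sigma_{t,h}^2$ is the value at $z_{t,h}$ of
$$\max\big\{\bar\sigma_h^2,\;Mw_h^\ell,\;M(w_h^\ell)^2\big\},\qquad\text{where }\ \bar\sigma_h^2=1+v_h+MD_h. \tag{1}$$

The independent sample estimates the values and the action gaps:
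$$Q_h^\ell=\mathrm{clip}\big(\hat r_h^{\ell,\rm in}+\hat P_h^{\ell,\rm in}V_{h+1}^\ell,\,I_h\big),\quad V_h^\ell(s)=\max_aQ_h^\ell(s,a),\quad g_h^\ell(s,a)=V_h^\ell(s)-Q_h^\ell(s,a). \tag{2}$$
Set $g^0_h=0$. The adaptive sample plans the exploration. It rewards uncertainty and penalizes the gaps estimated in the preceding phase:
$$U_h^\ell=8b_h^\ell-g_h^{\ell-1}+\mathrm{clip}\big(\hat P_h^{\ell,\rm ad}U_{h+1}^\ell+w_h^\ell,\;[0,16(H-h)\underline D_h]\big). \tag{3}$$
The gaps are nonnegative, and some action has zero gap in each state. Hence
$$0\le U_h^\ell(s)\le16(H-h+1)\underline D_h(s). \tag{4}$$
By (1) and (4), the variance of $U^\ell_{h+1}$ is small relative to $\sigma^2$ at every data point. This is why no dimension factor appears in the next lemma.

**Lemma 3.2.** *On $\mathcal E_0$, except with probability $\delta/5$, for all $t\le T$ and all $\ell,h,z$,*
$$\big|(\hat P_h^{\ell,\rm ad}-P_h)U_{h+1}^\ell(z)\big|\le w_h^\ell(z).$$

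Let $\mathbb E_\pi$ denote expectation over one trajectory of $\pi$ started at $s_{t,1}$, with all estimates held fixed. Let $e_h^\ell=Q_h^\ell-r_h-P_hV_{h+1}^\ell$ be the Bellman error. We cannot ensure $|e_h^\ell|\le b_h^\ell$ at all states, but no policy is likely to visit the exceptions.

**Lemma 3.3.** *On $\mathcal E_0$, except with probability $2\delta/5$, for all $t\le T$, all $\ell\ge1$ and all policies $\pi$,*
$$\mathbb E_\pi\sum_h|e_h^\ell(z_h)|\le\mathbb E_\pi\sum_hb_h^\ell(z_h)+\frac{\epsilon_\ell}8 .$$

### 3.2 Phase-switching condition

Assume the conclusions of Lemmas 3.1–3.3, and fix an episode $t$. Define the true and estimated regrets of a policy by
$$\rho(\pi)=V_1^*(s_{t,1})-V_1^\pi(s_{t,1}),\qquad G_\ell(\pi)=\mathbb E_\pi\sum_hg_h^\ell(z_h).$$

By (4) and Lemma 3.1(a), $P_hU_{h+1}^\ell$ belongs to the clipping interval in (3). By Lemma 3.2, the clipped term therefore lies between $P_hU^\ell_{h+1}$ and $P_hU^\ell_{h+1}+\min\{2w_h^\ell,16H^2\}$. Telescoping (3) along a trajectory gives
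$$8\,\mathbb E_\pi\sum_hb_h^\ell\le G_{\ell-1}(\pi)+U_1^\ell(s_{t,1})\qquad\text{for every }\pi. \tag{5}$$
For the policy $\pi^\ell$ that is greedy for $U^\ell$, it gives
$$G_{\ell-1}(\pi^\ell)+U_1^\ell(s_{t,1})\le32\,\mathbb E_{\pi^\ell}\sum_h\min\{\alpha w_h^\ell,H^2\}. \tag{6}$$

We say that the episode *passes* phase $\ell\ge1$ if $U_1^\ell(s_{t,1})\le\epsilon_\ell$.

**Lemma 3.4.** *If the episode passes phases $1,\dots,\ell$, where $\ell\ge0$, then for every $\pi$,*
$$|G_\ell(\pi)-\rho(\pi)|\le\tfrac12\rho(\pi)+\epsilon_\ell .$$

*Proof.* The case $\ell=0$ holds because $\rho\le H=\epsilon_0$. For $\ell\ge1$, put $E(\pi)=\mathbb E_\pi\sum_he_h^\ell$. Lemma 3.3, inequality (5) and the induction hypothesis give
$$|E(\pi)|\le\tfrac18\big(G_{\ell-1}(\pi)+2\epsilon_\ell\big)\le\tfrac3{16}\rho(\pi)+\tfrac12\epsilon_\ell .$$
Let $x=V_1^\ell(s_{t,1})-V_1^*(s_{t,1})$. Telescoping the identity $V_h^\ell=g_h^\ell+e_h^\ell+r_h+P_hV_{h+1}^\ell$ yields
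$$x+\rho(\pi)=G_\ell(\pi)+E(\pi).$$
An optimal policy has $\rho=0$ and $G_\ell\ge0$, so $x\ge-\epsilon_\ell/2$. The greedy policy for $Q^\ell$ has $G_\ell=0$, so $x\le\epsilon_\ell/2$. The claim follows from $|G_\ell-\rho|\le|x|+|E|$. □

### 3.3 Algorithm

**Algorithm 1** Two-sample phased value iteration

For $t=1,\dots,T$:

1. Observe $s_{t,1}$ and compute the functions of Section 3.1.
2. If $D_1(s_{t,1})>H/M$, play greedily for $D$ and add the episode to phase 0.
3. Otherwise, let $\ell$ be the first phase in $1,\dots,m$ that the episode does not pass. Play greedily for $U^\ell$. Then toss a fair coin to add the episode, with weights (1), to one of the two samples of phase $\ell$.
4. If there is no such $\ell$, play greedily for $Q^m$ and discard the episode.

Ties go to the action with the smallest index. The functions need to be evaluated only at observed states, so the running time is polynomial in $d,H,K,T$. Note that the independent sample of phase $\ell$ influences neither the membership nor the policies of phases $0,\dots,\ell$.

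## 4 Regret analysis

**Theorem 4.1. Regret of Algorithm 1.** *Suppose A1–A4 hold. With probability at least $1-\delta$,*
$$R(T)\le C\sqrt{dH^3T\,\iota\,(\kappa+\iota)}+Cd^7H^9\iota^4 .$$

*A sketch of proof.* Phase 0 needs only accuracy $H/M$, so it takes $O(d^7H^8\iota^4)$ episodes. By Lemma 3.4, the regret of an episode in phase $\ell$ is at most four times the left side of (6). Along any policy, the variances $\mathbb V_h$ sum to $O(H^2)$ in expectation. The weighted squared widths of a phase sum to $O(dH\iota)$.

By Cauchy–Schwarz, the right sides of (6) over the $N_\ell$ episodes of phase $\ell$ therefore sum to $O(\sqrt{\Gamma N_\ell})$, up to lower-order terms. Each of them exceeds $\epsilon_\ell$, so the sum is $O(\Gamma/\epsilon_\ell)$. Adding over the phases gives $O(\sqrt{\Gamma T})$. □

If $T$ is unknown, restart the algorithm with horizons $2^j$ and confidence levels $\delta/(2j^2)$ for $j\ge1$. Summing over the restarts gives the same bound for all $T$ simultaneously, with $\iota^5$ in place of $\iota^4$.

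**Theorem 4.2. Lower bound.** *Let $d\ge24$, $H,K\ge2$ and $T\ge d^6H^2$. For every algorithm there is an instance satisfying A1–A4 such that*
$$\mathbb E\,R(T)\ge c\sqrt{dH^3T\,\kappa\min\{\kappa,\log T\}},$$
*where $c>0$ is universal.*

**Corollary 4.3.** *Let $d\ge24$, $H,K\ge2$ and $T\ge(dH)^{16}$. Under A1–A4, the worst-case expected regret of Algorithm 1 with $\delta=1/T$ is within a factor $C(1+\kappa^{-1}\log T)$ of the minimax regret. If also $\kappa\ge\log T$, the minimax regret is*
$$\Theta\Big(\sqrt{dH^3T\,\min\{d,\log K\}\log T}\Big).$$

*Proof.* The failure event adds at most $H$ to the expected regret, and $\iota\le C\log T$. Since $d^{6.5}H^{7.5}\le T^{15/32}$, we have $d^7H^9\iota^4\le C\sqrt{dH^3T}$. Now compare the two theorems. □

Complete proofs of Lemmas 3.1–3.3 and of both theorems are in the Appendix.

## 5 Concluding remarks

For oblivious initial states and large $T$, the saving that independence gives in finite-armed linear bandits extends to linear MDPs, with the optimal dependence on $H$.

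Three limitations remain. The additive term is large, so we do not determine the minimax regret for short runs. A logarithmic gap remains when $\kappa\ll\log T$. Finally, our phases are interleaved and our estimates are recomputed in every episode, whereas AP-UCB has chronological phases and rare updates.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.

Anonymous. Adaptively phased algorithm for linear contextual bandits. Manuscript under double-blind review.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422, 2002.

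B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 74:97–114, 2008.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

J. He, D. Zhou, and Q. Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. *NeurIPS*, 2021.

J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

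Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.

A. Wagenmaker and K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.

R. Wang, S. Du, L. Yang, and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.

Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, and Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.

D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

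## A Appendix

### A.1 Preliminaries

We use four standard facts. In (F1) and (F2), $\|x_i\|_2\le1$, $B_n=\lambda I_d+\sum_{i\le n}x_ix_i^\top$ and $n\le T$. Hence $\log(\det B_n/\lambda^d)\le Cd\iota$.

**(F1)** (Abbasi-Yadkori et al., 2011, Lemma 11.) We have $\sum_{i\le n}\min\{1,\|x_i\|^2_{B_{i-1}^{-1}}\}\le2\log(\det B_n/\lambda^d)$.

**(F2)** (Ibid., Theorem 1.) Let $x_i$ be predictable and $\xi_i$ conditionally $H$-sub-Gaussian. With probability at least $1-e^{-u}$, for all $n$,
$$\Big\|\sum_{i\le n}x_i\xi_i\Big\|^2_{B_n^{-1}}\le H^2\big(2u+\log(\det B_n/\lambda^d)\big).$$

**(F3)** (Freedman, 1975.) Suppose martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $V$. With probability at least $1-e^{-u}$, all partial sums are at most $\sqrt{2Vu}+bu$.

**(F4)** Let $X_t\in[0,b]$ be adapted, with conditional means $\bar X_t$. Each of the inequalities
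$$\sum_{t\le T} X_t\le2\sum_{t\le T}\bar X_t+bu,\qquad\sum_{t\le T}\bar X_t\le2\sum_{t\le T} X_t+2bu$$
holds with probability at least $1-e^{-u}$. This follows from the exponential Markov inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**Regression error.** Suppose the responses of a sample have mean $\phi^\top\theta$. Let $S=\sum_i\phi(z_{i,h})\zeta_i/\sigma_{i,h}^2$, where $\zeta_i$ is the centered response. For every response used below, A2 gives $\sqrt\lambda\|\theta\|_2\le16H^2\sqrt{d\lambda}=1/2$. The ridge estimate therefore has error at $z$ at most
$$|\phi(z)^\top B_h^{-1}S|+\tfrac12\|\phi(z)\|_{B_h^{-1}}. \tag{7}$$

**Nets.** Changing the regressed function by at most $1/(8\sqrt T)$ in supremum norm changes $S$ by at most $1/4$ in the $B_h^{-1}$-norm. This follows from $\|\sum x_i\xi_i\|_{B_n^{-1}}\le\|\xi\|_2$. A *net* of a function class means a subset that approximates the class to this precision.

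Our classes are parametrized by a vector $\theta$ with $\|\theta\|_2\le16H^2T/\lambda$, a bound satisfied by every fitted coefficient vector. Some also have a matrix parameter $0\preceq W\preceq I_d/\lambda$, which enters through $\|\phi\|_W$. Maxima, minima and clipping are 1-Lipschitz, and $|\|\phi\|_W-\|\phi\|_{W'}|\le\|W-W'\|_F^{1/2}$. So there are nets whose size has logarithm at most

- $Cd\iota$, if there is no matrix parameter;
- $Cd^2(\iota+\log c_0)$, if $\|\phi\|_W$ is multiplied by $O(\beta)$;
- $Cd^2(\iota+\log c_1)$, if $\|\phi\|_W$ is multiplied by $O(\alpha)$.

**Lemma A.1.** *Let $x_i$ be predictable, with $x_i$ and $B_n$ as in (F1). Let $\xi_i$ be martingale differences with conditional variance at most $a^2$ and with $|\xi_i|\,\|x_i\|_{B_{i-1}^{-1}}\le a'$. With probability at least $1-e^{-u}$, for all $n\le T$,*
$$\Big\|\sum_{i\le n}x_i\xi_i\Big\|_{B_n^{-1}}\le C\big(a\sqrt{u+d\iota}+a'(u+d\iota)\big).$$

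*Proof.* Fix a vector $q$. The martingale differences $q^\top x_i\,\xi_i\,\mathbf 1\{\|q\|_{B_i}\le2\}$ are bounded by $2a'$, and their conditional variances sum to at most $4a^2$. Apply (F3) to every $q$ in a Euclidean net of the ball of radius $\lambda^{-1/2}$, with mesh $1/(2\sqrt{T+1})$. This net has at most $e^{Cd\iota}$ points.

Let $S_n=\sum_{i\le n}x_i\xi_i$, and choose $q^*$ with $\|q^*\|_{B_n}=1$ and $q^{*\top}S_n=\|S_n\|_{B_n^{-1}}$. Some net point $q$ has $\|q-q^*\|_{B_n}\le1/2$. Its indicators equal one for all $i\le n$, and $\|S_n\|_{B_n^{-1}}\le2q^\top S_n$. □

**Lemma A.2.** *With probability at least $1-\delta/5$, we have $B^{\ell,\rm ad}_{t,h}\preceq16B^{\ell,\rm in}_{t,h}$ for all $t\le T$ and all $\ell,h$.*

*Proof.* Fix $\ell$, $h$ and a unit vector $q$. Put
$$X_t=\frac{q^\top B^{\ell,\rm ad}_{t,h}q}{q^\top B^{\ell,\rm in}_{t,h}q},\qquad p=M/4.$$
The ratio changes only in episodes of phase $\ell$. Condition on the trajectory of such an episode, before its coin is tossed. By Cauchy–Schwarz and (1),
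$$\gamma:=\frac{(q^\top\phi(z_{t,h}))^2}{\sigma_{t,h}^2\;q^\top B^{\ell,\rm ad}_{t,h}q}\le\frac1M .$$
The coin multiplies $X_t$ by $1+\gamma$ or by $1/(1+X_t\gamma)$, each with probability one half.

If $X_t\ge4$, then, since $p\gamma\le1/4$, the mean of $(X_{t+1}/X_t)^p$ is at most
$$\tfrac12e^{p\gamma}+\tfrac12(1+4p\gamma)^{-1}\le\tfrac12(1+2p\gamma)+\tfrac12(1-2p\gamma)=1.$$
If $X_t<4$, then $X_{t+1}^p\le2\cdot4^p$. Since $X_1=1$, we obtain $\mathbb EX_t^p\le2T4^p$, and so $\Pr(X_t>8)\le2T2^{-M/4}$.

Take a union bound over $t,\ell,h$ and a net of the unit sphere with mesh $\sqrt\lambda/(4\sqrt{T+1})$. The net has at most $e^{Cd\iota}$ points, so the failure probability is at most $\delta/5$ for large $c_2$. The eigenvalues of both matrices lie in $[\lambda,T+1]$. Hence every unit vector $q$ satisfies
$$\|q\|_{B^{\rm ad}}\le\sqrt8\,\|q\|_{B^{\rm in}}+\sqrt\lambda\le4\|q\|_{B^{\rm in}}.\qquad\square$$

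**Dependence between the samples.** We realize the process as follows. Each episode receives an independent coin for each main phase. It also receives an independent random seed for each possible destination: phase 0, each of the $2m$ main samples, and discarding. Its trajectory is generated from the seed of its actual destination. The policy does not depend on the current coin, so this construction does not change the law of the process.

Let $\mathcal G_\ell$ be generated by the seeds and coins of phases $0,\dots,\ell$, over all $T$ episodes. Let $\mathcal G_\ell^{\rm ad}$ be generated by $\mathcal G_{\ell-1}$ together with the coins and adaptive-sample seeds of phase $\ell$.

By A4, the initial states are constants. Whether an episode enters phase $\ell$ depends only on the lower phases and on the current adaptive sample of phase $\ell$. The same holds for its policy and for the weight function (1). Induction on $\ell$, and then on $t$, gives two properties.

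**(I1)** Everything computed in phases $0,\dots,\ell-1$, at all times, is $\mathcal G_{\ell-1}$-measurable. Given $\mathcal G_{\ell-1}$, the transitions in phase $\ell$ retain their usual conditional laws.

**(I2)** Given $\mathcal G^{\rm ad}_\ell$, the episodes in the independent sample of phase $\ell$, their policies and their weight functions are fixed. Their trajectories are independent.

### A.2 Proof of Lemma 3.1

Consider the functions
$$\max_a\mathrm{clip}(\phi^\top\theta,[0,H-h]),$$
their squares divided by $H$, and the functions
$$\max_a\mathrm{clip}(\phi^\top\theta+2\beta\|\phi\|_W,[0,H]).$$
Apply (F2) to nets of these classes. For the first class, also apply it with the reward added to the response. By (7), with probability at least $1-\delta/5$, all the regression errors are at most
$$CdH\sqrt{\iota+\log c_0}\;w_h^c\le\beta w_h^c,$$
provided $c_0$ is large. Call this event $\mathcal E_0$. It covers the responses $y+V^c_{h+1}$, $V^c_{h+1}$, $(V^c_{h+1})^2/H$ and $D_{h+1}$.

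(a) Before clipping, $D_h$ lies between $P_hD_{h+1}+\beta w^c_h$ and $P_hD_{h+1}+3\beta w^c_h$. Together with $H\le\beta$, this gives the two-sided bound. Since $D_{h+1}\le H$, it follows that $P_hD_{h+1}\le D_h$. Finally, $P_h\underline D_{t,h+1}\le P_hD_{i,h+1}\le D_{i,h}$ for every $i\le t$.

(b) For each $i\le t$ we have $|V-V^c_{i,h+1}|\le D_{i,h+1}$. Both $r_h+P_hV$ and $r_h+P_hV^c_{i,h+1}$ lie in $[0,H-h+1]$. Therefore
$$|r_h+P_hV-Q^c_{i,h}|\le\min\{H,\;P_hD_{i,h+1}+\beta w^c_{i,h}\}\le D_{i,h}.$$
Backward induction on $h$ shows that each intersection contains $Q_h^*$, so none is empty.

(c) The estimate $v_h$ is within $3H\beta w_h^c$ of the variance of $V^c_{h+1}$. By (b), $|V^c_{h+1}-V^*_{h+1}|\le D_{h+1}$, so that variance is within $4HP_hD_{h+1}$ of $\mathbb V_h$. Also $|v_h-\mathbb V_h|\le H^2$. Now use the lower bound in (a). □

### A.3 Proof of Lemma 3.2

Fix $\ell$, $t$ and $h<H$, the case $h=H$ being trivial. Condition on $\mathcal G_{\ell-1}$ and assume $\mathcal E_0$. By (I1), the functions $g^{\ell-1}_{t,h+1}$ and $\underline D_{t,h+1}$ are then fixed.

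In formula (3) for step $h+1$, replace the regression term by $\phi^\top\theta$. Replace the width by $\|\phi\|_W$, including inside $b^\ell_{h+1}$. Maximizing over actions gives a fixed class that contains $U^\ell_{t,h+1}$.

Every $f$ in this class satisfies $0\le f\le16H\underline D_{t,h+1}\le16H^2$. For an episode $i<t$ in the adaptive sample, Lemma 3.1(a) and (1) give
$$P_hf^2(z_{i,h})\le256H^3P_hD_{i,h+1}(z_{i,h})\le256H^3D_{i,h}(z_{i,h})\le\frac{256H^3}M\sigma^2_{i,h}.$$

Set $x_i=\phi(z_{i,h})/\sigma_{i,h}$ and $\xi_i=(f(s_{i,h+1})-P_hf(z_{i,h}))/\sigma_{i,h}$ for these episodes, and set both to zero for all others. By (1),
$$|\xi_i|\,\|x_i\|_{B_{i-1}^{-1}}\le\frac{16H^2\,w^\ell_{i,h}(z_{i,h})}{\sigma_{i,h}^2}\le\frac{16H^2}M .$$

Apply Lemma A.1 with $u=Cd^2(\iota+\log c_1)$. This allows a union bound over a net of the class and over $t,\ell,h$. Except with probability $\delta/5$, every member of every net has
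$$\|S\|_{(B^{\ell,\rm ad}_{t,h})^{-1}}\le C\Big(\sqrt{H^3u/M}+H^2u/M\Big)\le\tfrac14,$$
provided $c_2$ is large. Passing from the net to $U^\ell_{t,h+1}$ adds $1/4$, and the bias in (7) adds $1/2$. □

### A.4 Proof of Lemma 3.3

**Step 1: a bound in one direction.** Fix $t,\ell,h$, and write $B=B_{t,h}^{\ell,\rm ad}$ and $B'=B_{t,h}^{\ell,\rm in}$. Condition on $\mathcal G^{\rm ad}_\ell$ and on the pairs $z_{i,h}$, at this one step $h$, of the episodes $i<t$ in the independent sample.

By (I2), the outcomes $(y_{i,h},s_{i,h+1})$ are then independent and have their usual laws. The weights $\sigma_{i,h}$ and both matrices are fixed. Assume $\mathcal E_0$ and $B\preceq16B'$; both events are determined by the conditioning.

For a fixed vector $x$, put $\omega_i=x^\top B'^{-1}\phi(z_{i,h})/\sigma^2_{i,h}$. The adaptive matrix increases with time, so $\|\phi(z_{i,h})\|_{B^{-1}}\le w_{i,h}^\ell(z_{i,h})\le\sigma_{i,h}^2/M$. Hence
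$$\sum_i\omega_i^2\sigma_{i,h}^2\le\|x\|^2_{B'^{-1}}\le16\|x\|^2_{B^{-1}},\qquad|\omega_i|\le\frac{16}M\|x\|_{B^{-1}} .$$
Consider independent responses bounded in absolute value by $H$, with variances at most $a^2\sigma_{i,h}^2$. By (F3), with probability at least $1-2e^{-u}$,
$$|x^\top B'^{-1}S|\le C\big(a\sqrt u+Hu/M\big)\|x\|_{B^{-1}}. \tag{8}$$
A $1/2$-net of the unit sphere of $\|\cdot\|_{B^{-1}}$ has at most $5^d$ points. So, with the constant doubled, (8) holds for all $x$ with probability at least $1-2\cdot5^de^{-u}$.

We now split the response in (2) as $(y+V^*_{h+1})+(V^\ell_{h+1}-V^*_{h+1})$.

**Step 2: the data-dependent part.** This part is zero if $h=H$. Otherwise, $V_{h+1}^\ell$ belongs to the fixed class of functions $V=\max_a\mathrm{clip}(\phi^\top\theta,I_{t,h+1})$. By Lemma 3.1(b), each such $V$ satisfies $|V-V^*_{h+1}|\le\min\{H,2\underline D_{t,h+1}\}$. The variance of this difference at $z_{i,h}$ is therefore at most
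$$2HD_{i,h}(z_{i,h})\le2H\sigma_{i,h}^2/M.$$

Apply the uniform version of (8), with $a^2=2H/M$ and $u=Cd\iota$, to a net of this class. Except with probability $\delta/10$ over all $t,\ell,h$, this part contributes at most $Cw_h^\ell(z)$ to the error at every $z$. The bound is uniform in $V$, so it does not matter that $V_{h+1}^\ell$ was fitted on the same episodes.

**Step 3: the fixed part.** By Lemma 3.1(c) and $M\ge4H$, the response $y+V^*_{h+1}$ has variance at most $\frac12+2\mathbb V_h\le2\sigma_{i,h}^2$. Let $S^*$ be its noise vector, and take $u=2\kappa+C\iota$, so that $Hu/M\le C$. For a large universal $C'$, define
$$\mathcal B_h=\big\{s:\ |\phi(s,a)^\top B'^{-1}S^*|>C'\sqrt u\;w^\ell_h(s,a)\text{ for some }a\big\}.$$
Set $\mathcal B_h=\emptyset$ if $\mathcal E_0$ or $B\preceq16B'$ fails.

If $\log K\le d$, apply (8) to the $K$ features of a given state. Otherwise apply its uniform version. In both cases,
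$$\Pr(s\in\mathcal B_h)\le2e^{2\kappa-u}\qquad\text{for every fixed }s. \tag{9}$$

Combine Steps 2 and 3 with (7) and Lemma A.2. Outside $\mathcal B_h$, the unclipped estimate in (2) is within $C\sqrt{\kappa+\iota}\,w_h^\ell$ of $r_h+P_hV_{h+1}^\ell$. This constant does not depend on $c_1$ or $c_2$, so the error is at most $\alpha w_h^\ell$ for large $c_1$.

By Lemma 3.1(b), $r_h+P_hV^\ell_{h+1}\in I_h$. Thus clipping cannot increase the error, and it also bounds the error by the length of $I_h$. We conclude that
$$|e_h^\ell(s,a)|\le b_h^\ell(s,a)+H\,\mathbf 1\{s\in\mathcal B_h\}. \tag{10}$$

**Step 4: every policy is unlikely to visit $\mathcal B_h$.** We use a barycentric spanner (Awerbuch & Kleinberg, 2008). Let $d'\le d$ be the dimension of the span of the features. Choose $z^1,\dots,z^{d'}$ whose features have absolute determinant, within this span, at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$.

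For $h\ge2$, let $\nu_h=\frac1{d'}\sum_jP_{h-1}(\cdot|z^j)$. By A1, $P_{h-1}(\cdot|z)\le2d\,\nu_h$ for every $z$. Let $\nu_1$ be the point mass at $s_{t,1}$. These measures are deterministic. Under any policy, the probability that $s_h\in\mathcal B_h$ is at most $2d\,\nu_h(\mathcal B_h)$.

By (9) and Fubini's theorem, $\mathbb E\,\nu_h(\mathcal B_h)\le2e^{2\kappa-u}$. Apply Markov's inequality and a union bound, with the constant in $u$ large enough. Except with probability $\delta/10$, we have $\nu_h(\mathcal B_h)\le1/(32dH\sqrt T)$ for all $t,\ell,h$.

The indicator terms in (10) then contribute at most $H/(16\sqrt T)\le\epsilon_\ell/8$ to $\mathbb E_\pi\sum_h|e^\ell_h|$. Including Lemma A.2, the total failure probability is at most $2\delta/5$. □

### A.5 Proof of Theorem 4.1

Assume the conclusions of Lemmas 3.1–3.3. We apply (F4) at most $2m+1$ times with $u=C\iota$, at a total failure probability of at most $\delta/5$. If $\sqrt{\Gamma/T}\ge H$, the theorem follows from $R(T)\le HT$. So we may assume that $\epsilon_m>\frac12\sqrt{\Gamma/T}$. Let $N_\ell$ be the number of episodes in phase $\ell$.

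**Phase 0.** Telescoping the upper bound in Lemma 3.1(a) shows that each episode of this phase satisfies
$$H/M<D_1(s_{t,1})\le3\beta\,\mathbb E_{\pi_t}\sum_h\min\{1,w_h^c\}.$$
By (F4), Cauchy–Schwarz and (F1),
$$N_0H/M\le C\beta H\big(\sqrt{dN_0\iota}+\iota\big).$$
Hence $N_0\le C\beta^2M^2d\iota\le Cd^7H^8\iota^4$. These episodes contribute at most $Cd^7H^9\iota^4$ to the regret.

**Total variance.** We have $0\le P_hV^*_{h+1}(s,a)\le V_h^*(s)\le H$. So, for any policy,
$$\begin{aligned}
\mathbb E_\pi\sum_h\mathbb V_h(z_h)&\le\mathbb E_\pi\sum_h\big[V_h^*(s_h)^2-(P_hV^*_{h+1}(z_h))^2\big]\\
&\le2H\,\mathbb E_\pi\sum_h\big[V_h^*(s_h)-P_hV^*_{h+1}(z_h)\big]\le2H^2 .
\end{aligned}$$
In an episode outside phase 0, Lemma 3.1(a) gives $\mathbb E_\pi D_h(z_h)\le D_1(s_{t,1})\le H/M$. With Lemma 3.1(c), this yields
$$\mathbb E_\pi\sum_h\bar\sigma_h^2(z_h)\le H+2H^2+(4H+M)\frac{H^2}M\le5H^2. \tag{11}$$

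**Phase $\ell\ge1$.** Define
$$Y_\ell=\sum_{t\text{ in phase }\ell}\mathbb E_{\pi_t}\sum_h\min\{\alpha w^\ell_{t,h},H^2\}.$$
Let $\sum'$ denote summation over all observed steps of the episodes in the adaptive sample of phase $\ell$. The coin is fair and independent of the trajectory, so (F4) gives
$$Y_\ell\le4\sum\nolimits'\min\{\alpha w,H^2\}+CH^3\iota .$$

At each such step, put $\gamma=w^2/\sigma^2\le1/M$. By (F1), $\sum'\gamma\le CdH\iota$. According to which term attains the maximum in (1), we have $w=\bar\sigma\sqrt\gamma$, or $w=M\gamma$, or $1=M\gamma$. In all three cases,
$$\min\{\alpha w,H^2\}\le\alpha\bar\sigma\sqrt\gamma+(\alpha+H^2)M\gamma .$$

In every episode, $\sum_h\bar\sigma_h^2\le3MH^2$. Thus (11) and (F4) give $\sum'\bar\sigma^2\le10H^2N_\ell+CMH^2\iota$. By Cauchy–Schwarz,
$$Y_\ell\le C\sqrt{\Gamma N_\ell}+CZ,\qquad Z=\alpha MdH^3\iota .$$
Every episode of this phase has $U_1^\ell(s_{t,1})>\epsilon_\ell$, so (6) gives $N_\ell\epsilon_\ell\le32Y_\ell$. Substituting and solving for $Y_\ell$, we obtain
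$$Y_\ell\le C(\Gamma/\epsilon_\ell+Z).$$

Every such episode has also passed phases $1,\dots,\ell-1$. By Lemma 3.4,
$$\rho(\pi_t)\le2G_{\ell-1}(\pi_t)+4\epsilon_\ell\le4\big(G_{\ell-1}(\pi_t)+U_1^\ell(s_{t,1})\big).$$
By (6), the regret of phase $\ell$ is at most $128Y_\ell$.

**Conclusion.** A discarded episode has $G_m(\pi_t)=0$, so its regret is at most $2\epsilon_m$ by Lemma 3.4. Summing all contributions,
$$R(T)\le Cd^7H^9\iota^4+C\Gamma/\epsilon_m+CmZ+2T\epsilon_m .$$
We have $mZ\le Cd^{7/2}H^6\iota^{7/2}$ and $\frac12\sqrt{\Gamma/T}<\epsilon_m\le\sqrt{\Gamma/T}$. The theorem follows. □

### A.6 Proof of Theorem 4.2

**Parameters.** Set
$$k=\min\{\lfloor\log_2K\rfloor,\lfloor d/24\rfloor\},\qquad J=\Big\lfloor\frac d{24k}\Big\rfloor,\qquad L=\min\Big\{k,\Big\lceil\frac{\log_2T}8\Big\rceil\Big\},$$
$$n=\Big\lfloor\frac T{JL}\Big\rfloor,\qquad p=\frac1{4H},\qquad\Delta=\frac1{24\sqrt{nH}} .$$
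The actions are the vectors $a\in\{\pm1\}^k$, with duplicates added to make $K$ actions.

An instance is indexed by vectors $\xi_{h,j,q}\in\{\pm1\}^k$, for steps $h\le H$, groups $j\le J$ and stages $q\le L$. Define
$$\vartheta_{h,j}=\Delta\sum_{q\le L}4^{L-q}\xi_{h,j,q},\qquad\eta_{h,j,q}=\Delta\sum_{q'<q}4^{L-q'}\xi_{h,j,q'},\qquad \eta_{H+1,j,q}=0 .$$
We have $4^L\le4T^{1/4}$, $n\ge T/d$ and $T\ge d^6H^2$. Hence $4^Lk\sqrt{H/n}\le1/6$. It follows that all these vectors lie in the cube $\mathcal C=[-p/(4k),p/(4k)]^k$.

**The MDP.** There are two absorbing states $+$ and $-$, and states $(j,q,\eta)$ with $\eta\in\mathcal C$. The reward is one in state $+$ and zero elsewhere. At step $h$, action $a$ moves the state $(j,q,\eta)$

- to $\pm$ with probability $p\pm4^{q-L}a^\top(\vartheta_{h,j}-\eta)$;
- to $(j,q,\eta_{h+1,j,q})$ with probability $1-2p$.

The two absorption probabilities always lie in $[p/2,3p/2]$.

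To verify A1, take $J(k+L)+3\le d$ orthonormal vectors $\mathbf f_{j,q}$, $\mathbf e_{j,i}$, $\mathbf e_0$, $\mathbf e_+$, $\mathbf e_-$. Set $\phi(\pm,a)=\mathbf e_\pm$ and
$$\phi((j,q,\eta),a)=\frac12\Big[\mathbf f_{j,q}+\frac{4^{q-L}}{\sqrt k}\sum_{i\le k}a_i\mathbf e_{j,i}-4^{q-L}(a^\top\eta)\,\mathbf e_0\Big].$$
This feature map does not depend on the instance, and $\|\phi\|_2\le1$. Let $\theta_h=\mathbf e_+$. Write $\delta_s$ for the point mass at $s$. The coordinates of $\mu_h$ are as follows, with all others zero.

| Direction | Measure |
|---|---|
| $\mathbf f_{j,q}$ | $2\big[p\delta_++p\delta_-+(1-2p)\delta_{(j,q,\eta_{h+1,j,q})}\big]$ |
| $\mathbf e_{j,i}$ | $2\sqrt k\,\vartheta_{h,j,i}\,(\delta_+-\delta_-)$ |
| $\mathbf e_0$ | $2(\delta_+-\delta_-)$ |
| $\mathbf e_\pm$ | $\delta_\pm$ |

For $|f|\le1$, we get $\|\int f\,d\mu_h\|_2^2\le4JL+J/16+18\le5d/24+18\le d$. So A1–A3 hold.

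The episodes run through the stages $q=1,\dots,L$ in order. In stage $q$, each group $j$ has a block of $n$ episodes that start at $(j,q,\eta_{1,j,q})$. Any remaining episodes start at $-$. These initial states are fixed by the instance, so A4 holds.

**The cost of a wrong sign.** In block $(j,q)$, a trajectory is unabsorbed at step $h$ with probability $(1-2p)^{h-1}\ge1/2$, whatever the actions. Its state is then $(j,q,\eta_{h,j,q})$, and
$$4^{q-L}(\vartheta_{h,j}-\eta_{h,j,q})=\Delta\sum_{q'\ge q}4^{q-q'}\xi_{h,j,q'} .$$
Coordinate $i$ of this vector has sign $\xi_{h,j,q,i}$ and absolute value at least $2\Delta/3$. At step $h+1$, the values of the states $+$ and $-$ differ by $H-h$. Therefore
$$V_h^*(s)-Q_h^*(s,a)\ge(H-h)\,\Delta\cdot\#\{i:a_i\ne\xi_{h,j,q,i}\}. \tag{12}$$

**Testing one sign.** Let $\xi$ and $\xi'$ differ only in the entry $(h,j,q,i)$, which is $+1$ in $\xi$. Consider the history up to the end of stage $q$. The state labels in these stages do not involve this entry. So the two instances differ only in the absorption probabilities at step $h$ of group $j$.

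In stage $q'\le q$, these probabilities differ by $2\Delta4^{q'-q}$. Bound each one-step Kullback–Leibler divergence by the $\chi^2$ divergence. By the chain rule, the divergence between the laws of the two histories is at most
$$n\sum_{q'\le q}\frac{2\,(2\Delta4^{q'-q})^2}{p/2}\le70\,nH\Delta^2\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $N^\pm\le n$ count the episodes of block $(j,q)$ that are unabsorbed at step $h$ and use $a_i=\pm1$ there. Then
$$\mathbb E_\xi N^-+\mathbb E_{\xi'}N^+\ge\mathbb E_\xi(N^-+N^+)-\frac n4\ge\frac n4 .$$
Under the uniform prior on $\xi$, each entry therefore causes at least $n/8$ wrong signs in expectation.

**Conclusion.** The expected regret equals the expected sum of the gaps $V_h^*-Q_h^*$ at the visited pairs. By (12), its average over $\xi$ is at least
$$\frac{H(H-1)}2\cdot JLk\cdot\frac{n\Delta}8\ \ge\ c'\sqrt{H^3\,(Jk)\,kL\,T}$$
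for a universal $c'>0$. Finally, $Jk\ge d/48$, $k\ge\kappa/48$ and $L\ge\min\{\kappa,\log T\}/48$. Some instance attains at least the average, which proves the theorem. □
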